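# Classification with Karmic, Tie-Free Metrics: A Dichotomy for Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under low label noise, a few families of non-decomposable metrics are known to be learnable faster than $n^{-1/2}$. We determine all smooth Karmic metrics for which this is possible, with any number of classes. Call a metric *tie-free* if its Bayes classifier is unique whenever the conditional probability vector is continuously distributed. We show that this qualitative property forces a quantitative regret inequality. A plug-in classifier then learns every tie-free metric at the minimax rate of accuracy, and exponentially fast under a hard margin. For every other metric, no learner beats $n^{-1/2}$, even under a hard margin. The same property decides whether direct maximization of the empirical metric is minimax optimal. The F-measure, the G-mean and Cohen's kappa are tie-free. The Matthews correlation coefficient is not. Macro-F1 and mean IoU are tie-free for two classes and for no larger number.

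## 1 Introduction

Classifiers are often judged by a nonlinear function of their confusion matrix, especially when the classes are imbalanced. Table 1 lists common choices. Such metrics are not averages of per-example losses, so the theory developed for accuracy does not apply to them directly. A central result of that theory is that low noise near the decision boundary permits rates much faster than $n^{-1/2}$ (Mammen and Tsybakov, 1999; Audibert and Tsybakov, 2007). We ask for which other metrics this remains true.

Two methods are in common use. One maximizes the empirical metric over a class of classifiers. The other estimates the conditional probability and then tunes a threshold or cost matrix. Yan, Koyejo, Zhong and Ravikumar (2018) analyzed the second method for binary *Karmic* metrics, which reward correct predictions to first order. They introduced threshold-quasi-concavity to make the optimal threshold unique, and obtained fast rates for concave and linear-fractional metrics. Their work leaves open whether such a shape condition is needed, and what happens for metrics that lack it.

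We show that uniqueness is the exact dividing line. A metric is tie-free if every continuous distribution, in the sense of Definition 3.1, has only one Bayes classifier. For each smooth Karmic metric and each number of classes, exactly one of the following holds.

- **The metric is tie-free.** Its minimax regret has the same order as for accuracy, both over Hölder models and over finite hypothesis classes with a hard margin. In the second setting, direct maximization is optimal.
- **The metric is not tie-free.** Its minimax regret in these settings, with margin exponent at least one, has an additional term of order exactly $n^{-1/2}$. Direct maximization is polynomially suboptimal.

For example, consider macro-F1 with three or more classes, a hard margin, and $2^V$ hypotheses. The optimal regret is of order $V/n+n^{-1/2}$, while direct maximization has worst-case regret of order $\sqrt{V/n}$.

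The main step is to pass from uniqueness to a regret inequality without any concavity. A deformation argument shows that, for a tie-free metric, every nondegenerate solution of the first-order optimality condition is globally optimal. Applying this fact to a perturbed distribution gives the inequality.

**Table 1.** Classification of common metrics (Corollary 3.1). Here $\pi_k$, $q_k$ and $t_k$ are the probabilities that the label, the prediction, and both, equal $k$. The recall of class $k$ is $t_k/\pi_k$.

| Metric | Definition | Classes | Tie-free? |
|---|---|---|---|
| AM, G-mean, H-mean | arithmetic, geometric, harmonic mean of the recalls | any $K$ | yes |
| Q-mean | $1-\big(\frac1K\sum_k(1-t_k/\pi_k)^2\big)^{1/2}$ | any $K$ | yes |
| Cohen's kappa | $\sum_k(t_k-\pi_kq_k)\big/\big(1-\sum_k\pi_kq_k\big)$ | any $K$ | yes |
| $F_b$ | $(1+b^2)t_1/(b^2\pi_1+q_1)$ | 2 | yes |
| Precision–recall mean | power mean of order $p\le0$ of $t_1/q_1$ and $t_1/\pi_1$ | 2 | iff $p\le-1$ |
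| Matthews (MCC) | $(t_1-\pi_1q_1)/\sqrt{\pi_1\pi_2q_1q_2}$ | 2 | no |
| Macro-F1 | $\frac1K\sum_k2t_k/(\pi_k+q_k)$ | any $K$ | iff $K=2$ |
| Mean IoU | $\frac1K\sum_kt_k/(\pi_k+q_k-t_k)$ | any $K$ | iff $K=2$ |

Section 2 fixes the setting and reviews earlier work. Section 3 characterizes tie-free metrics. Section 4 gives the algorithm and Section 5 the general bounds. Section 6 derives the minimax rates. All proofs are in the appendix.

## 2 Problem Setup and Preliminaries

Fix $K\ge2$, and let $Y\in\{1,\dots,K\}$ take each value with positive probability. Let $\mu$ be the law of $X$, and let $\eta(x)$ be the vector with entries $\mathbb P(Y=i\mid X=x)$. Classifiers may be randomized, and we regard their random seeds as part of $X$.

We write $e_k$ for the basis vectors and $|\cdot|$ for the sum of the absolute entries of a vector or matrix. Positive constants $c,L$ may change from line to line. They depend only on the metric and the parameters of the model.

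**Definition 2.1 (Confusion matrix).** The confusion matrix of $f$ is $C(f)=\mathbb E[\eta(X)e_{f(X)}^\top]$, so that $C_{ik}(f)=\mathbb P(Y=i,f(X)=k)$. Its $k$th column is $C_k(f)$.

A metric $\mathcal G$ gives the utility $\mathcal U(f)=\mathcal G(C(f))$. The achievable confusion matrices form a compact convex set, so a continuous metric has a Bayes classifier $f^*$. We write $C^*=C(f^*)$ and $\operatorname{Reg}(f)=\mathcal U(f^*)-\mathcal U(f)$. The following assumption holds throughout.

**Assumption 1 (Smooth Karmic metric).** $\mathcal G$ is continuous on the confusion matrices with positive row sums. For some baseline $u_0<\sup\mathcal G$, it is locally Lipschitz on $\{\mathcal G>u_0\}$. Near each non-diagonal matrix $C$ in this set, it extends to a twice continuously differentiable function whose gradient $\Lambda(C)$ satisfies
$$\Lambda_{ii}(C)>\Lambda_{ij}(C)\qquad\text{whenever } i\ne j\text{ and }C_{ij}>0 .$$

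Thus correcting an error strictly increases the utility. For $K=2$ and positive $C$, this says that the Karmic derivative of Yan et al. is positive and that the associated threshold lies in $(0,1)$. The baseline excludes singularities such as that of the MCC at constant classifiers.

**Definition 2.2 (Margin and fixed point).** For $v\in\mathbb R^K$, put
$$m^C_j(v)=\min_{k\ne j}\langle\Lambda_j(C)-\Lambda_k(C),v\rangle ,$$
where $\Lambda_j$ is the $j$th column. Label $j$ is *best at $v$* if $m_j^C(v)\ge0$. The *margin* of $f$ is $m_f(x)=m^{C(f)}_{f(x)}(\eta(x))$. We call $f$ a *fixed point* if $m_f\ge0$ almost surely, and a *strict* fixed point if $m_f>0$ almost surely.

For $K=2$ this is the fixed-point equation for the threshold in Yan et al. A Bayes classifier at which $\mathcal G$ is differentiable is a fixed point, by first-order optimality.

**Definition 2.3 (Regular matrix).** A confusion matrix $C$ is *regular* if:

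- its entries are positive and $\mathcal G(C)>u_0$;
- $m^C_j(C_j)>0$ for every $j$;
- $\mathcal G(CZ)<\mathcal G(C)$ for every stochastic matrix $Z\ne I$.

The last two conditions say that relabelling the predictions strictly hurts, to first order and globally. The set $\Omega$ of regular matrices is open (Lemma A.1). Lemma 3.1 shows that regularity is automatic for Bayes classifiers of continuous distributions.

**Definition 2.4 (Low-noise model).** Let $\mathcal B\subset\Omega$ be compact, $\alpha\in(0,\infty]$ and $M>0$. The model $\mathcal P(\mathcal B,\alpha,M)$ consists of the distributions that have a Bayes classifier with $C^*\in\mathcal B$ whose margin $m=m_{f^*}$ satisfies
$$\mathbb P(m(X)\le t)\le(Mt)^\alpha\qquad(t>0).$$
The case $\alpha=\infty$, a *hard margin*, means that $m\ge1/M$ almost surely.

A bounded density for $\eta(X)$, as assumed by Yan et al., gives this margin condition with $\alpha=1$.

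### 2.1 Related Work

**Form of the Bayes classifier.** Thresholding results are due to Koyejo et al. (2014), Narasimhan et al. (2014), Yan et al. (2018) and Singh and Khim (2022). For their multiclass versions see Narasimhan et al. (2024) and Wang et al. (2019). These results supply the first-order condition of Definition 2.2.

**Rates for plug-in classifiers.** For binary concave or linear-fractional metrics and $\beta$-Hölder $\eta$, Yan et al. obtain the exponent $(1+\min\{\alpha,1\})\beta/(2\beta+d)$. Chzhen (2019) proves the minimax exponent $(1+\alpha)\beta/(2\beta+d)$ for the F-score. Della Vecchia (2026) extends the upper bound to binary linear-fractional metrics. For general monotone binary metrics, the bound of Singh and Khim (2022) contains a term $\sqrt{\log n/n}$. The multiclass guarantees of Narasimhan et al. (2024) concern concave and linear-fractional metrics and do not use a margin condition.

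**Non-uniqueness and slow rates.** For decomposable losses over a restricted class, it is known that competing risk minimizers cause slow rates and mislead empirical minimization (Lee et al., 1998; Mendelson, 2008). Our lower bounds use the same mechanism, with ties produced by the metric itself. Our converse resembles the Bunt–Motzkin theorem that closed Euclidean sets with unique nearest points are convex. We also borrow the margin calculation and hypercube construction of Audibert and Tsybakov (2007), the localization argument of Massart and Nédélec (2006), and garbling in the sense of Blackwell (1953).

## 3 Uniqueness of the Bayes Optimal Classifier Revisited

Following Yan et al., call a distribution *$\eta$-continuous* if $\eta(X)$ has a bounded density with full support on the probability simplex.

**Lemma 3.1.** For an $\eta$-continuous distribution with Bayes utility above $u_0$, every Bayes classifier is a strict fixed point with a regular confusion matrix. It predicts $j$ almost surely when $\eta(X)$ is close enough to $e_j$.

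In particular, such a Bayes classifier is determined by its confusion matrix.

**Definition 3.1 (Tie-free metric).** $\mathcal G$ is *tie-free* if every $\eta$-continuous distribution with Bayes utility above $u_0$ has an almost surely unique Bayes classifier.

This is a property of the metric alone. The distributions in our statistical results need not be $\eta$-continuous.

**Theorem 3.1.** The following are equivalent.

(a) $\mathcal G$ is tie-free.

(b) For every distribution, every fixed point with a regular confusion matrix is a Bayes classifier.

(c) For every model $\mathcal P(\mathcal B,\alpha,M)$ there is $c>0$ such that, for all its distributions and all classifiers $f$,
$$\operatorname{Reg}(f)\ge c\,\mathbb E\big[m(X)\,1\{f(X)\ne f^*(X)\}\big].$$

To see how (c) can fail, take the MCC and let $\mathbb P(Y=1\mid X)$ be uniform on $\{0.1,0.5,0.9\}$. The middle group can be assigned wholly to either class. The two choices have equal utility, and both beat splitting the group. Their thresholds are $0.4$ and $0.6$, so each has a hard margin.

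### 3.1 Recognizing Tie-Free Metrics

**Proposition 3.1.**

(i) If the set $\{\mathcal G\ge u\}$ is convex for each fixed vector of row sums and each $u>u_0$, then $\mathcal G$ is tie-free.

(ii) Let $\mathcal G$ be tie-free and $C$ regular. Suppose each pair of labels is exactly the set of best labels at some probability vector, which is automatic for $K=2$. Then $\nabla^2\mathcal G(C)[D,D]\le0$ for every $D$ with zero row sums and $\langle\Lambda(C),D\rangle=0$.

So quasi-concavity of the metric is sufficient, and its second-order form is necessary at the matrices described in (ii).

**Corollary 3.1.** The metrics in Table 1 satisfy Assumption 1 with $u_0=0$, and are classified as stated there.

## 4 Algorithmic Consequence: Estimation of the Cost Matrix

For convenience let the sample have size $2n$. Let $\mathcal N$ be the set of positive confusion matrices with entries in $n^{-3}\mathbb Z$ and utility above $u_0$.

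**Algorithm 1 (Plug-in classifier with fixed-point refinement).**

1. On the first half of the sample, compute an estimate $\hat\eta$ with values in the simplex. Let $\hat C(f)$ be the empirical confusion matrix on the second half, averaged over the seed of $f$.
2. For $A\in\mathcal N$, define
$$f_A(x)=\arg\max_k\{\langle\Lambda_k(A),\hat\eta(x)\rangle+U_k/n\},\qquad U\sim\mathrm{Unif}[0,1]^K .$$
3. Let $\tilde f$ maximize $\mathcal G(\hat C(f_A))$ over $A\in\mathcal N$.
4. Among the $A\in\mathcal N$ with $|\hat C(f_A)-A|\le1/n$, let $\hat A$ be closest to $\hat C(\tilde f)$. Set $\hat f=f_{\hat A}$.

If a step is undefined, it returns an arbitrary classifier. For fixed $K$ there are polynomially many candidates. Step 3 locates the correct region, and Step 4 solves the empirical fixed-point equation there. Steps 2–4 do not use $\alpha$, $M$ or $\mathcal B$.

## 5 Statistical Consequence: A Dichotomy of Rates

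We use the standard condition on the conditional probability estimator.

**Assumption 2.** For $\mu$-almost every $x$ and all $t>0$,
$$\mathbb P(|\hat\eta(x)-\eta(x)|\ge t)\le c_1\exp(-c_2a_nt^2).$$

Put $\varepsilon_n=\min\{a_n,n\}^{-1/2}$. Let $\psi_n=\varepsilon_n^{1+\alpha}$ if $\alpha<\infty$, and $\psi_n=\exp(-c/\varepsilon_n^2)$ if $\alpha=\infty$. This is the plug-in rate for accuracy.

**Theorem 5.1 (Upper bounds).** Under Assumption 2, the following hold uniformly over $\mathcal P(\mathcal B,\alpha,M)$.

(i) For every metric and every $\alpha\ge1$, $\ \mathbb E\operatorname{Reg}(\tilde f)\le L(\psi_n+n^{-1/2})$.

(ii) For every tie-free metric and every $\alpha>0$, $\ \mathbb E\operatorname{Reg}(\hat f)\le L\psi_n$.

**Theorem 5.2 (Lower bound).** Suppose $\mathcal G$ is not tie-free. There are $\mathcal B$, $M$ and a feature space with at most $K^2$ points such that, for every $n$, every learner has expected regret at least $cn^{-1/2}$ on some distribution in $\mathcal P(\mathcal B,\infty,M)$.

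On a finite feature space with masses bounded below, one can take $a_n=n$. Under a hard margin, the worst-case regret is therefore either exponentially small or of order $n^{-1/2}$. No smooth Karmic metric has an intermediate rate.

### 5.1 Key Lemmas

The first lemma replaces concavity. It bounds the regret from below when $f$ is the Bayes classifier, and from above when $g$ is. Write $m_f^\pm$ for the positive and negative parts of $m_f$.

**Lemma 5.1 (Comparison).** Suppose Theorem 3.1(b) holds and $\mathcal B\subset\Omega$ is compact. There are $\rho_0,c,L>0$ such that, for any distribution and any classifiers with $C(f)\in\mathcal B$ and $\mathbb P(f\ne g)\le\rho_0$,
$$\mathcal U(g)-\mathcal U(f)\le\mathbb E\big[(Lm_f^--c\,m_f^+)\,1\{f\ne g\}\big].$$

The second lemma turns any failure of uniqueness into a tie between two classifiers with hard margins.

**Lemma 5.2 (Two-way tie).** If $\mathcal G$ is not tie-free, there is a distribution $\theta$ on at most $K^2$ feature points, giving positive mass to every feature–label pair, with the following properties.

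1. It has exactly two Bayes classifiers $f^+$ and $f^-$. Both are strict fixed points with regular matrices.
2. For each label $j$, there is a point at which both predict $j$.
3. The difference $\mathcal U(f^+)-\mathcal U(f^-)$ has positive derivative at $\theta$ along some mass-preserving direction $T$.

## 6 Explicit Rates for Specific Models

Below, "$\mathcal B$ and $M$ large enough" means that $\mathcal B$ contains a fixed compact subset of $\Omega$ and $M$ exceeds a fixed constant.

### 6.1 Hölder Conditional Probabilities

Restrict $\mathcal P(\mathcal B,\alpha,M)$ to distributions on $\mathbb R^d$ with the following properties:

- The support $S$ of $\mu$ lies in a ball of radius $M$, and the density of $\mu$ is in $[1/M,M]$ on $S$.
- $\mathrm{Leb}(S\cap B(x,h))\ge h^d/M$ for $x\in S$ and $h\le1$.
- On $S$, each coordinate of $\eta$ agrees with a $\beta$-Hölder function on $\mathbb R^d$ with constant $M$.

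Under these conditions, local polynomial estimation satisfies Assumption 2 with $a_n=n^{2\beta/(2\beta+d)}$. This is Theorem 3.2 of Audibert and Tsybakov (2007), applied coordinatewise and followed by projection onto the simplex.

**Theorem 6.1.** For $\mathcal B$ and $M$ large enough, the minimax expected regret over this model is of order
$$\begin{cases}n^{-\frac{(1+\alpha)\beta}{2\beta+d}}&\text{if $\mathcal G$ is tie-free and }0<\alpha\le d/\beta,\\[3pt] n^{-\frac{(1+\alpha)\beta}{2\beta+d}}+n^{-1/2}&\text{if $\mathcal G$ is not tie-free and }1\le\alpha<\infty .\end{cases}$$

The restriction $\alpha\beta\le d$ is needed only for the lower bound, as in the result of Audibert and Tsybakov for accuracy.

### 6.2 Hypothesis Classes and Direct Maximization

Now assume no smoothness of $\eta$. The learner is given a class $\mathcal H$ of at most $2^V$ deterministic classifiers, and the distribution lies in $\mathcal P(\mathcal B,\infty,M)$ with $f^*\in\mathcal H$. *Direct maximization* returns a maximizer of the empirical utility over $\mathcal H$. All rates below are worst-case over $\mathcal H$.

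**Theorem 6.2.** Let $\mathcal B$ and $M$ be large enough, and let $V$ be an integer with $2\le V\le cn$.

(i) If $\mathcal G$ is tie-free, the minimax expected regret is of order $V/n$, and direct maximization attains it.

(ii) Otherwise, the minimax expected regret is of order $V/n+n^{-1/2}$, while direct maximization has worst-case expected regret at least $c(V/n)^{2/3}$.

(iii) For macro-F1 and mean IoU with $K\ge3$, the worst-case expected regret of direct maximization is of order $\sqrt{V/n}$.

The optimal learner in (ii) solves a bounded number of cost-sensitive problems and compares the solutions on held-out data.

## 7 Conclusion

For smooth Karmic metrics, uniqueness of the Bayes classifier determines whether the fixed-point equation certifies optimality, whether rates faster than $n^{-1/2}$ are possible, and whether direct maximization is minimax optimal. Several widely used metrics fail this test.

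The lower bounds are minimax statements, so a particular distribution can be easier. We have not tracked the dependence on $K$ or treated nonsmooth metrics such as the worst-class recall. For metrics that are not tie-free, we do not determine the Hölder rate when $\alpha<1$.

## Appendix A. Preliminaries

A distribution on a finite set is a *table* $\theta$ with columns $\theta_x=\mathbb P(X=x)\eta(x)$. A classifier on that set is a stochastic matrix $Z$, and its confusion matrix is $\theta Z$.

The *joint table* of two classifiers $f,g$ has columns
$$v_{jk}=\mathbb E[\eta(X)1\{f=j,g=k\}],$$
indexed by *cells* $(j,k)$. On this table, the rule that outputs the first index has matrix $C(f)$, and the rule that outputs the second has matrix $C(g)$. Also $|C(f)-C(g)|\le2\mathbb P(f\ne g)$.

The function $m_j^C$ is a minimum of linear functions. It is therefore superadditive, and for every event $S$,
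$$m^C_j(\mathbb E[\eta1_S])\ge\mathbb E[m_j^C(\eta)1_S].\tag{1}$$
In $\mathcal P(\mathcal B,\alpha,M)$ we have
$$\mathbb E[m1_S]\ge\varphi(\mathbb P(S)),\qquad\varphi(w)=(w/2)^{1+1/\alpha}/M,\tag{2}$$
because at least half of the mass of $S$ has margin at least $(\mathbb P(S)/2)^{1/\alpha}/M$.

**Lemma A.1 (Stability).** Let $\theta_0$ be a positive table with Bayes utility above $u_0$. Suppose all its Bayes classifiers are strict fixed points with positive confusion matrices. They are then deterministic and form a finite set $\mathcal O$. If $\theta,R\ge0$ have total mass one and $|\theta-\theta_0|+|R|$ is small, then for all $Z$,
$$\mathcal G(\theta Z+R)\le\max_{Z'\in\mathcal O}\{\mathcal G(\theta Z'+R)-c|Z-Z'|\}.$$
In particular, $\Omega$ is open.

*Proof.* For $Z'\in\mathcal O$, strictness gives $\langle\Lambda(\theta_0Z'),\theta_0(Z'-Z)\rangle\ge2c|Z-Z'|$ for all $Z$. Continuity of the gradient then gives the claim for $Z$ in a fixed open neighborhood of $Z'$.

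Outside these neighborhoods, $\mathcal G(\theta_0Z)$ is below its maximum by a fixed amount. This persists under small perturbations, which gives the claim after decreasing $c$. For openness of $\Omega$, take $\theta_0=C$, $R=0$ and $\mathcal O=\{I\}$. ∎

**Proof of Lemma 3.1.** Let $f$ be Bayes, with matrix $C$. Since $\eta$ is almost surely positive, every nonzero column of $C$ is positive. Thus $C$ is not diagonal, and $f$ is a fixed point.

Suppose label $i$ is unused. Every used label $j$ has $C_{ij}>0$, hence $\Lambda_{ii}>\Lambda_{ij}$. So $i$ beats every used label when $\eta$ is near $e_i$, an event of positive probability. This contradicts the fixed-point property, and $C$ is therefore positive.

Each $\Lambda_j-\Lambda_k$ is now positive at $e_j$ and negative at $e_k$. Its zero set has probability zero. Hence $f$ is strict and equals $j$ near $e_j$. By (1), $m_j^C(C_j)>0$.

If $\mathcal G(CZ)\ge\mathcal G(C)$, then $f$ relabelled by $Z$ is also Bayes, so it too equals $j$ near $e_j$. This forces $Z=I$. ∎

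## Appendix B. Proofs of Theorem 3.1 and the Key Lemmas

**Proof that (a) implies (b).** Suppose $f$ is a fixed point with regular matrix $C$, and $\mathcal U(g)>\mathcal G(C)$. Modify $g$ to output a uniformly random label with a small probability, preserving this inequality. By (1) and $m_j^C(C_j)>0$, every column of the joint table is then positive, with $m_j^C(v_{jk})>0$.

Let $P_1$ be this table and $P_0$ the table $C$. Their sets of achievable matrices satisfy $C\in\mathcal A_0\subset\mathcal A_1$. By regularity, $C$ is the unique maximizer of $\mathcal G$ on $\mathcal A_0$. The strict margins give $\langle\Lambda(C),C-A\rangle\ge2c|C-A|$ on $\mathcal A_1$. So for some $r>0$,
$$\mathcal G(A)\le\mathcal G(C)-c|A-C|\qquad(A\in\mathcal A_1,\ |A-C|\le2r).\tag{3}$$

We now smooth both distributions. At a point with conditional probability $w$, draw an additional feature $w'\sim\mathrm{Dirichlet}(w/\epsilon)$, and draw the label from $w'$. The vector $w'$ has mean $w$ and converges to $w$ as $\epsilon\to0$. The new achievable sets $\mathcal A_i^\epsilon$ therefore contain $\mathcal A_i$ and converge to it in Hausdorff distance.

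For small $\epsilon$, every mixture of the two smoothed distributions is $\eta$-continuous. If the mixture component is included among the features, the achievable set is $(1-t)\mathcal A_0^\epsilon+t\mathcal A_1^\epsilon$. This set contains $C$ and lies within $o(1)$ of $\mathcal A_1$, uniformly in $t\in[0,1]$. By (a) it has a unique maximizer $C_t$. Compactness and uniqueness make $t\mapsto C_t$ continuous.

For small $\epsilon$ we have three facts.

- $|C_0-C|<r$, by uniqueness of the maximizer on $\mathcal A_0$.
- $|C_t-C|\ne r$ for every $t$, by (3) and $\mathcal G(C_t)\ge\mathcal G(C)$.
- $|C_1-C|>r$, by (3) and $\mathcal G(C_1)\ge\mathcal U(g)>\mathcal G(C)$.

These contradict continuity. ∎

**Proof of Lemma 5.1.** Let $C=C(f)$, and let $(v_{jk})$ be the joint table of $f,g$. Choose $b,B>0$ so that, throughout $\mathcal B$, $m_j^C(C_j)\ge b$ and $m_j^C$ is $B$-Lipschitz. For $j\ne k$, put $p_{jk}^\pm=\mathbb E[m_f^\pm1\{f=j,g=k\}]$. Define
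$$w_{jk}=\frac{p_{jk}^-}{b}C_j+\frac{p_{jk}^+}{B}e_k,\qquad v'_{jk}=v_{jk}+w_{jk},\qquad v'_{jj}=C_j-\sum_{k\ne j}v'_{jk}.$$
By (1) and superadditivity, for $j\ne k$,
$$m_j^C(v'_{jk})\ge(p_{jk}^+-p_{jk}^-)+p_{jk}^--p_{jk}^+=0 .$$
Also $|v'_{jj}-C_j|\le L\rho_0$. For small $\rho_0$, the vector $v'_{jj}$ is therefore positive and has positive margin.

Thus $v'$ is a distribution on which the first-index rule is a fixed point with matrix $C$. The second-index rule has matrix
$$A=C(g)+\sum_{j\ne k}w_{jk}(e_k-e_j)^\top ,$$
and (b) gives $\mathcal G(A)\le\mathcal G(C)$.

The segment from $C(g)$ to $A$ lies within $L\rho_0$ of $C$. On it, the gradient is bounded and $\Lambda_{kk}-\Lambda_{kj}$ is bounded below by a positive constant. Integrating along the segment gives
$$\mathcal G(A)\ge\mathcal U(g)+c\sum_{j\ne k}p_{jk}^+-L\sum_{j\ne k}p_{jk}^- .$$
Combining the two bounds on $\mathcal G(A)$ proves the lemma. ∎

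**Proof that (b) implies (c).** If $\mathbb P(f\ne f^*)\le\rho_0$, apply Lemma 5.1 to the pair $(f^*,f)$. Since $m$ is bounded, it remains to bound the regret below by a constant when $\mathbb P(f\ne f^*)\ge\rho_0$.

For a table $(v_{jk})$, let $C$ and $A$ be the matrices of the first-index and second-index rules. By (1) and (2), the joint table of $(f^*,f)$ lies in the compact set defined by
$$C\in\mathcal B,\qquad m_j^C(v_{jk})\ge\varphi(|v_{jk}|)\ \text{ for all }j,k,\qquad\sum_{j\ne k}|v_{jk}|\ge\rho_0 .$$
It suffices to prove $\mathcal G(A)<\mathcal G(C)$ everywhere on this set.

Suppose instead that $\mathcal G(A)\ge\mathcal G(C)$. Choose a nonempty cell $(j,k)$ with $j\ne k$. Since $C_{kk}>0$, some cell $(k,l)$ contains mass of class $k$. Move a small amount of that mass from $(k,l)$ to $(j,k)$.

For the first-index rule this creates an error, so its utility strictly decreases. Its matrix stays regular. It stays a fixed point, because its margins on the nonempty cells were strict. For the second-index rule the move either corrects an error or changes nothing. That rule is now strictly better, contradicting (b). ∎

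**Proof of Lemma 5.2.** Take an $\eta$-continuous distribution with Bayes utility above $u_0$ and two distinct Bayes classifiers. Let $\theta_0$ be their joint table with empty cells removed. It is positive.

Every classifier on $\theta_0$ lifts to a classifier for the original distribution with the same matrix, and both original Bayes classifiers arise this way. So the set $\mathcal O$ of Bayes classifiers of $\theta_0$ has at least two members, and each lifts to a Bayes classifier. By Lemma 3.1 and (1), each is a strict fixed point with a regular matrix, and each predicts $j$ on the nonempty cell $(j,j)$.

Let $u_g(\theta)$ be the utility of $g\in\mathcal O$ on the table $\theta$. Consider the direction that, for every cell $x$, moves one unit of class-$g(x)$ mass from the cell $(g(x),g(x))$ to $x$. This leaves the matrix of $g$ unchanged and creates errors for every other member of $\mathcal O$. Along it, $u_g$ has derivative zero and every other $u_{g'}$ has negative derivative. Hence the gradients $\nabla u_g(\theta_0)$, taken within the tables of mass one, are distinct vertices of their convex hull.

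If $|\mathcal O|=2$, take $\theta=\theta_0$. Otherwise choose an edge of the hull, with endpoints belonging to $f^+$ and $f^-$, and a direction exposing that edge. This direction is tangent to the smooth hypersurface $\{u_{f^+}=u_{f^-}\}$. Move a short distance along a curve in the hypersurface with that tangent, and call the result $\theta$.

At $\theta$, the classifiers $f^\pm$ tie and beat the rest of $\mathcal O$. By Lemma A.1 they are the only Bayes classifiers. Strictness, regularity and the inequality of the two gradients persist by continuity. ∎

**Proof that (c) implies (a).** If (a) fails, the distribution of Lemma 5.2 violates (c) with $f^*=f^+$ and $f=f^-$. ∎

## Appendix C. Proofs for Section 3.1

**Proof of Proposition 3.1(i).** We verify Theorem 3.1(b). If $C$ is the regular matrix of a fixed point, every achievable $A$ has $\langle\Lambda(C),A-C\rangle\le0$. Suppose $\mathcal G(A)>\mathcal G(C)$. Mixing $A$ slightly with the matrix of a constant classifier preserves this inequality and makes the inner product strictly negative. Then $\mathcal G$ falls below $\mathcal G(C)$ on the segment from $C$ to $A$, contradicting convexity of the superlevel set. ∎

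**Proof of Proposition 3.1(ii).** Let $W$ be the set of matrices
$$D=\sum_{j\ne k}w_{jk}(e_k-e_j)^\top,$$
where $w_{jk}\ge0$ and both $j$ and $k$ are best at $w_{jk}$. It is a convex cone. Exchanging $j$ and $k$ shows that it is a linear space.

For small $t>0$, consider the table $v_{jk}=tw_{jk}$, $v_{jj}=C_j-t\sum_{k\ne j}w_{jk}$. Its first-index rule is a fixed point with matrix $C$. Theorem 3.1(b) gives $\mathcal G(C+tD)\le\mathcal G(C)$. Since $\langle\Lambda,D\rangle=0$, the Hessian is nonpositive on $W$.

It remains to identify $W$. The vector $\Lambda_j-\Lambda_k$ has entries of both signs, so its orthogonal hyperplane contains a positive vector. By hypothesis, the positive vectors with best set $\{j,k\}$ therefore form a nonempty open subset of that hyperplane. Hence any matrix $N\perp W$ satisfies
$$N_j-N_k=c_{jk}(\Lambda_j-\Lambda_k)$$
for some scalars $c_{jk}$.

No three columns of $\Lambda$ are collinear, because column $j$ is strictly largest in coordinate $j$. Summing the identities around a triangle gives $c_{jk}=c_{kl}=c_{jl}$, so all the scalars agree. This is the classical argument that a simplex is Minkowski indecomposable (Shephard, 1963). Thus $N=c\Lambda+w\mathbf 1^\top$ for a scalar $c$ and a vector $w$. Every $D$ in the statement is orthogonal to all such $N$, and so lies in $W$. ∎

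**Proof of Corollary 3.1.** Assumption 1 follows by differentiation, with value zero assigned at the singular points of the H-mean, the precision–recall means and the MCC. We record the two less immediate cases. Up to positive factors, $\Lambda_{ii}-\Lambda_{ij}$ equals $1-(1-\mathcal G)(\pi_i-\pi_j)$ for kappa, and $\mathbb P(Y=j\mid f=1)+\mathbb P(Y=j\mid f=2)$ for the MCC. Regular matrices exist by Lemma 3.1.

For fixed priors, the four metrics based on recalls are concave, while kappa and $F_b$ are linear-fractional. Proposition 3.1(i) applies.

For the precision–recall mean, the level curves in the $(q_1,t_1)$ plane are $t_1=uM_{-p}(q_1,\pi_1)$, where $M_r$ is the power mean of order $r$. They are convex for $p\le-1$ and have negative second derivative for $-1<p\le0$. The MCC has level curves
$$t_1=\pi_1q_1+u\sqrt{\pi_1\pi_2q_1(1-q_1)},$$
also with negative second derivative. These metrics increase with $t_1$ at fixed $q_1$. Convex level curves therefore give convex superlevel sets. A negative second derivative gives a positive Hessian along the tangent, so Proposition 3.1(ii) shows that the metric is not tie-free.

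Macro-F1 and mean IoU are positive multiples of $\sum_kt_k/N_k$, where $N_k=\pi_k+q_k-\vartheta t_k$ with $\vartheta=0$ and $\vartheta=1$ respectively. For a probability vector $v$, define the score
$$s_k(v)=\frac{(\pi_k+q_k)v_k-t_k}{N_k^2}.$$
Along $v(e_k-e_j)^\top$, the first derivative of the sum is $s_k-s_j$. The second derivative is
$$-2\Big[\frac{s_j(1-\vartheta v_j)}{N_j}+\frac{s_k(1-\vartheta v_k)}{N_k}\Big].\tag{4}$$

At a positive matrix, $s_k$ vanishes when $v_k=t_k/(\pi_k+q_k)$, which lies in $(0,1/2)$. On the edge $[e_j,e_k]$, one of $s_j,s_k$ is therefore positive and all other scores are negative. At the point of the edge where $s_j=s_k$, the best set is exactly $\{j,k\}$, and (4) is negative.

For $K=2$, every nonzero direction with zero row sums and zero first derivative is a multiple of this one. So every critical point on a line of positive matrices with fixed row sums is a strict local maximum. The metric is therefore quasi-concave, and Proposition 3.1(i) applies.

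For $K\ge3$, choose $v_1,v_2$ slightly below the zeros of $s_1,s_2$, with $s_1=s_2<0$, and put $v_3=1-v_1-v_2$. The first derivative vanishes and (4) is positive. By Proposition 3.1(ii), the metric is not tie-free. ∎

## Appendix D. Proofs of Theorems 5.1 and 5.2

Two elementary bounds hold uniformly over the model. First, with $\rho=\mathbb P(f\ne f^*)$,
$$\operatorname{Reg}(f)\le\langle\Lambda(C^*),C^*-C(f)\rangle+L\rho^2\le L'\rho .\tag{5}$$
This follows from Taylor's theorem for small $\rho$, and from boundedness of the regret otherwise.

Second, suppose $\tilde f$ maximizes the empirical utility over a family on which $|\hat C-C|\le\xi$. For every member $f$,
$$\operatorname{Reg}(\tilde f)\le L(\operatorname{Reg}(f)+\xi).\tag{6}$$
Indeed, if $\operatorname{Reg}(f)+\xi$ is small, uniform continuity puts the true and empirical matrices of $f$ and $\tilde f$ in a fixed compact subset of $\{\mathcal G>u_0\}$, where $\mathcal G$ is Lipschitz. Otherwise boundedness suffices.

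**Proof of Theorem 5.1.** We may assume that $n$ is large. Extend the definition of $f_A$ to all positive $A$ with $\mathcal G(A)>u_0$. Put
$$\xi=\sup_A|\hat C(f_A)-C(f_A)|,\qquad\Delta(x)=|\hat\eta(x)-\eta(x)|+\xi+1/n .$$
Each $f_A$ is a mixture of rules whose decision regions are intersections of $K-1$ halfspaces in $\hat\eta(x)$. These regions form a VC class. The uniform deviation inequality for VC classes gives $\mathbb P(\xi\ge t)\le Le^{-cnt^2}$. Hence $\mathbb P(\Delta(x)\ge t)\le Le^{-ct^2/\varepsilon_n^2}$.

For any fixed $L_0$ and $\epsilon_0>0$, Fubini's theorem and Markov's inequality now give
$$\mathbb E\int(L_0\Delta-m)_+\,d\mu\le L\int_0^\infty\mu(m\le t)\,e^{-ct^2/\varepsilon_n^2}dt\le L\psi_n,\tag{7}$$
$$\mathbb P\Big(\int\Delta\,d\mu>\epsilon_0\Big)\le\frac2{\epsilon_0}\mathbb E\int(\Delta-\epsilon_0/2)_+\,d\mu\le L\psi_n .\tag{8}$$

From here on, we condition on the sample when integrating over $X$. Let $\mathcal B'\subset\Omega$ be a compact neighborhood of $\mathcal B$. For $A,A'\in\mathcal B'$, the definition of $f_A$ and the Lipschitz continuity of the gradient give
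$$m^{A'}_{f_A(x)}(\eta(x))\ge-L\big(|\hat\eta(x)-\eta(x)|+|A-A'|+1/n\big).\tag{9}$$

*Part (i).* Let $A^\circ$ be the grid point nearest $C^*$, and put $\rho=\mathbb P(f_{A^\circ}\ne f^*)$. Where $f_{A^\circ}\ne f^*$, the loss in linear score under $\Lambda(C^*)$ is at least $m$. By (9) it is at most $L\Delta$. Therefore
$$\varphi(\rho)\le\langle\Lambda(C^*),C^*-C(f_{A^\circ})\rangle\le\int L\Delta\,1\{m\le L\Delta\}\,d\mu\le\int(2L\Delta-m)_+\,d\mu .\tag{10}$$
For $\alpha\ge1$ we have $\rho^2\le L\varphi(\rho)$. Now combine (5), (6), (7) and $\mathbb E\xi\le Ln^{-1/2}$.

*Part (ii).* Take $\rho_0$ from Lemma 5.1 for $\mathcal B'$. We choose a small radius $r$, and then a much smaller $\epsilon_0$. By (8), it suffices to work on the event $\int\Delta\,d\mu\le\epsilon_0$.

For $|A-C^*|\le4r$ we have $A\in\mathcal B'$. By (2) and (9), also $\varphi(\mathbb P(f_A\ne f^*))\le L(\epsilon_0+r)$, so that $\mathbb P(f_A\ne f^*)\le\rho_0$.

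Inequalities (10), (5) and (6) make $\operatorname{Reg}(\tilde f)$ arbitrarily small as $\epsilon_0\to0$. Theorem 3.1(c) and (2) then give
$$|\hat C(\tilde f)-C^*|\le r.\tag{11}$$

*A bound for approximate fixed points.* Suppose $|A-C^*|\le3r$, $0<\lambda\le1$, and
$$|A-(1-\lambda)C^*-\lambda\hat C(f_A)|\le1/n .$$
Let $g$ follow $f_A$ with probability $\lambda$ and $f^*$ otherwise. Then $|C(g)-A|\le\xi+1/n\le r$, so $C(g)\in\mathcal B'$. Wherever $g\ne f^*$ we have $g=f_A$, and (9) gives $m_g^-\le L\Delta$. Applying Lemma 5.1 to $(f^*,g)$ and to $(g,f^*)$ yields
$$c\lambda\,\mathbb E[m1\{f_A\ne f^*\}]\le\operatorname{Reg}(g)\le L\lambda\,\mathbb E[\Delta1\{f_A\ne f^*\}].\tag{12}$$

*Existence of a candidate.* Map $A$ to the radial projection of $\hat C(f_A)$ onto the ball of confusion matrices $\{|A-C^*|\le r\}$. The random perturbation in Step 2 makes $A\mapsto\hat C(f_A)$ Lipschitz with constant $Ln$. By Brouwer's theorem, some $A_0$ in the ball satisfies
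$$A_0=(1-\lambda)C^*+\lambda\hat C(f_{A_0}),\qquad0<\lambda\le1,$$
where $\lambda$ is the projection factor.

Dividing (12) by $\lambda$ and using (2) gives $\varphi(\mathbb P(f_{A_0}\ne f^*))\le L\epsilon_0$. For small $\epsilon_0$ this implies $|\hat C(f_{A_0})-C^*|<r/2$. The projection is therefore inactive, and $A_0=\hat C(f_{A_0})$. The nearest grid point is within $K^2n^{-3}$ of $A_0$. It is eligible in Step 4 and lies within $r$ of $C^*$.

*Conclusion.* By (11), the selected matrix satisfies $|\hat A-C^*|\le3r$. Apply (12) with $\lambda=1$, and subtract the lower bound from twice the upper bound:
$$\operatorname{Reg}(\hat f)\le\mathbb E[(2L\Delta-cm)1\{\hat f\ne f^*\}]\le\int(2L\Delta-cm)_+\,d\mu .$$
Inequality (7) finishes the proof. ∎

**Proof of Theorem 5.2.** Take $\theta,T,f^\pm$ from Lemma 5.2, and put $\theta_\pm=\theta\pm\epsilon n^{-1/2}T$ for a small fixed $\epsilon$. Under $\theta_\pm$, the classifier $f^\pm$ beats $f^\mp$ by at least $cn^{-1/2}$. Lemma A.1 shows that $f^\pm$ is Bayes, and that
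$$\operatorname{Reg}_{\theta_\pm}(Z)\ge c\min\{|Z-f^\pm|,n^{-1/2}\}.$$
Both distributions lie in one hard-margin model. For every $Z$, the two regrets sum to at least $cn^{-1/2}$.

Since $\theta$ is positive, the Kullback–Leibler divergence between the two sample laws is bounded. Le Cam's two-point argument, with $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, gives the result (Tsybakov, 2009, Chapter 2). ∎

## Appendix E. Proofs for Section 6

**Proof of Theorem 6.1.** The upper bounds follow from Theorem 5.1. For the lower bound $n^{-1/2}$, replace the feature points in Theorem 5.2 by separated cubes on which the density and $\eta$ are constant. This term dominates when $\alpha\beta>d$. It remains to prove the nonparametric lower bound for $\alpha\beta\le d$.

*Construction.* Fix a regular $C$. Take a segment of positive probability vectors from near $e_1$ to near $e_2$, with all scores $\langle\Lambda_k(C),\cdot\rangle$ distinct at one endpoint. The maximum of these distinct affine functions has a breakpoint $v$. So there is a zero-sum vector $u$ such that $v+tu$ is positive for $|t|\le1$, has one best label for $t>0$ and another for $t<0$, and has margin at least $c|t|$.

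Put $h=n^{-1/(2\beta+d)}$, $\epsilon=h^\beta$ and $\ell=\lceil\epsilon^{\alpha/d}/h\rceil$. Since $\alpha\beta\le d$, we have $(\ell h)^d\asymp\epsilon^\alpha$. Give a small constant density $\kappa$ to a set $S_0$ with two parts.

- The first is the cone $\{0\le x_2,\dots,x_d\le x_1\le1\}$, which is $[0,1]$ when $d=1$. On it, $\eta=v+x_1^{d/\alpha}u$.
- The second is an array of $(2\ell)^d$ cubes of side $h$ with gaps $h$. It lies in $\{x_1\le-h\}$, within $O(\ell h)$ of the origin. Pair the cubes, and give the two cubes of pair $i$ the values $v\pm\sigma_i\epsilon u$, where $\sigma_i\in\{-1,1\}$.

Let $f_\sigma$ predict the best label for $\Lambda(C)$. Its confusion contribution $R$ from $S_0$ does not depend on $\sigma$, and $|R|\le L\kappa$. Place the columns of $C-R$ on $K$ further separated cubes of fixed size. For small $\kappa$, $f_\sigma$ is a strict fixed point with matrix $C$. Its margin $m$ satisfies
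$$\mathbb P(X\in S_0,\ m\le t)\le L\kappa t^\alpha ,\tag{13}$$
and is bounded below off $S_0$.

*The model conditions.* The function $(x_1)_+^{d/\alpha}$ is locally $\beta$-Hölder. Smooth bumps of height $h^\beta$ and width of order $h$ extend the values on the array. Fixed cutoffs join the separated pieces. For the volume condition, a ball centered in the array contains a fixed proportion of support. This comes from one cube at radii up to $h$, from the array at radii up to order $\ell h$, and from the cone at larger radii.

*The regret.* For any $f$, let $S=\{X\in S_0,\ f\ne f_\sigma\}$. We claim that
$$\mathcal G(C)-\mathcal U(f)\ge c\,\mathbb E[m1_S].\tag{14}$$
For tie-free metrics, this follows from Theorem 3.1(b) and (c).

For an arbitrary metric and $\alpha\ge1$, Lemma A.1 lets us set $f=f_\sigma$ off $S_0$ without reducing its utility. Taylor's theorem then bounds the left side of (14) below by $\mathbb E[m1_S]-L\mathbb P(S)^2$. Since $\mu(S_0)\le L\kappa$, the probability in (13) is at most $L\kappa t$. The argument for (2) gives $\mathbb E[m1_S]\ge c\,\mathbb P(S)^2/\kappa$. Taking $\kappa$ small proves (14).

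In particular, $f_\sigma$ is Bayes. Changing one $\sigma_i$ changes the sample law by Kullback–Leibler divergence at most $Lnh^d\epsilon^2=L$. By (14), each pair contributes loss of order $h^d\epsilon$ for at least one value of its sign. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives minimax regret at least $c\ell^dh^d\epsilon\ge c\epsilon^{1+\alpha}$. ∎

**Proof of Theorem 6.2.**

*Upper bounds.* Write $\rho_h=\mathbb P(h\ne f^*)$ and $D_h=C(h)-C^*$, and let $\hat D_h$ be the empirical version of $D_h$. Put $\tau=(V+x)/n$ for $x>0$. Since the regret is bounded, we may assume that $\tau$ is small. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,
$$|\hat C(f^*)-C^*|\le L\sqrt\tau,\qquad|\hat D_h-D_h|\le L(\sqrt{\rho_h\tau}+\tau)\quad(h\in\mathcal H).$$

Let $\mathcal G$ be tie-free and let $h$ be the direct maximizer. By (6) and Theorem 3.1(c), $\rho_h$ is small. Smoothness near $C^*$ shows that the empirical and true utility differences between $h$ and $f^*$ differ by at most $L(|\hat D_h-D_h|+\sqrt\tau\,|D_h|)$. Therefore
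$$c\rho_h\le\operatorname{Reg}(h)\le L(\sqrt{\rho_h\tau}+\tau).$$
This gives $\operatorname{Reg}(h)\le L\tau$. Integrating over $x$ gives the bound $LV/n$.

For an arbitrary metric, choose a fixed, sufficiently fine net of $\mathcal B$. For some $A$ in the net, $f^*$ maximizes the linear utility $\langle\Lambda(A),C(\cdot)\rangle$ with hard margin $1/(2M)$. On half of the sample, maximize each of these linear utilities over $\mathcal H$. The preceding calculation gives one candidate with $\mathbb E\rho_h\le LV/n$. Compare the candidates on the other half. By (5) and (6), the expected regret is at most $L(V/n+n^{-1/2})$.

Inequality (6) also bounds the expected regret of direct maximization by $L\sqrt{V/n}$ for every metric.

*Minimax lower bounds.* Repeat the construction for Theorem 6.1 with $S_0$ consisting of $V$ pairs of atoms, each atom of mass $\kappa/n$, with conditional probabilities $v\pm\sigma_iu$. Take $\mathcal H=\{f_\sigma\}$. The margin is hard, (14) holds by the argument for $\alpha\ge1$, and Assouad's lemma gives $cV/n$. If $\mathcal G$ is not tie-free, Theorem 5.2 with $\mathcal H=\{f^+,f^-\}$ gives $cn^{-1/2}$.

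*A construction for direct maximization.* Take $\theta,T,f^\pm$ from Lemma 5.2, and let $\Lambda^\pm$ be the gradients at the two Bayes matrices. Suppose a positive probability vector $v$ has a unique best label for $\Lambda^+$, while two labels $j,k$ are both best for $\Lambda^-$.

Give the original points the table $(1-\rho)(\theta+tT)$. Add $V-1$ pairs of atoms, of equal masses totalling $\rho$, with a common conditional probability at or near $v$. Define $\mathcal H$ as follows.

- The classifier $h^+$ follows $f^+$ on the original points and predicts the $\Lambda^+$-best label on the atoms.
- For each sign vector $\sigma$, the classifier $h_\sigma$ follows $f^-$ on the original points. In pair $i$ it labels one atom $j$ and the other $k$, in the order given by $\sigma_i$.

All the $h_\sigma$ have the same confusion matrix $C'$. Suppose the perturbation is small, $h^+$ is Bayes, and the $h_\sigma$ have regret $\gamma$. The distribution then lies in a fixed hard-margin model. We claim that direct maximization has expected regret at least $c\gamma$ whenever
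$$\gamma+n^{-1/2}+V/n\le c_0\sqrt{\rho V/n},\tag{15}$$
for a small constant $c_0$.

Let $\bar h$ be the uniform mixture of the $h_\sigma$. For the pair $(a_i,a_i')$, put
$$D_i=\frac1{2n}\sum_{s=1}^n\big(1\{X_s=a_i\}-1\{X_s=a'_i\}\big)e_{Y_s}(e_k-e_j)^\top,\qquad W_i=\langle\Lambda(C'),D_i\rangle .$$
Then $\hat C(h_\sigma)=\hat C(\bar h)+\sum_i\sigma_iD_i$. Each $W_i$ is centered with variance of order $\rho/(Vn)$.

Condition (15) implies $n\rho/V\ge1$, so $\mathbb EW_i^4\le L(\mathbb EW_i^2)^2$. It follows that $\mathbb E\sum_i|W_i|\ge c\sqrt{\rho V/n}$. Cauchy–Schwarz gives $\mathbb E(\sum_i|D_i|)^2\le L\rho V/n$. By the Paley–Zygmund inequality, $\sum_i|W_i|\ge c\sqrt{\rho V/n}$ with probability at least a constant $p_0$.

By Markov's inequality and Taylor's theorem, with probability at least $1-p_0/2$,
$$\max_\sigma\mathcal G(\hat C(h_\sigma))-\mathcal G(\hat C(h^+))\ge\sum_i|W_i|-\gamma-L(n^{-1/2}+V/n).$$
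Under (15), direct maximization therefore returns some $h_\sigma$ with probability at least $p_0/2$. This proves the claim.

*Part (ii).* Choose a point where $f^+=j\ne f^-$ and a point where both predict $j$. Along the segment joining their conditional probabilities, $j$ is strictly best for $\Lambda^+$. For $\Lambda^-$ it is best at one end and not at the other. This supplies $v$ and $k$.

Give the atoms conditional probability $v$. For small $\rho$ and $0\le\gamma\le\rho$, the implicit function theorem and Lemma 5.2(3) give $t=O(\rho)$ with $\mathcal U(h^+)-\mathcal U(h_\sigma)=\gamma$.

By Lemma A.1, a Bayes classifier follows $f^+$ or $f^-$ on the original points. Among those following $f^+$, the best is $h^+$, by strictness. Any classifier following $f^-$ has utility at most $\mathcal U(h_\sigma)+L_1\rho^2$, since $j$ and $k$ are best at $v$ and the gradient has moved by $O(\rho)$. Thus $h^+$ is Bayes when $\gamma=2L_1\rho^2$.

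Take $\rho=c'(V/n)^{1/3}$ with $c'$ small. For $V\le cn$, condition (15) holds unless $(V/n)^{2/3}\le Ln^{-1/2}$. In that case the minimax lower bound already gives the result.

*Part (iii).* Choose a point with $f^+=j$ and $f^-=k\ne j$. The vectors $\Lambda_j^+-\Lambda_k^+$ and $\Lambda_j^--\Lambda_k^-$ have opposite signs on its conditional probability and the same sign on $e_j$. They are therefore not parallel.

By the description of the edge $[e_j,e_k]$ following (4), we can choose a positive $v$ near that edge with three properties. Its best set for $\Lambda^-$ is exactly $\{j,k\}$. The second derivative (4) at $C(f^-)$ is negative. Its best label for $\Lambda^+$ is unique.

Give the atoms conditional probability $v_s=v+s(e_k-e_j)$, and solve
$$\langle\Lambda_k(C')-\Lambda_j(C'),v_s\rangle=0,\qquad\mathcal U(h^+)-\mathcal U(h_\sigma)=\gamma$$
for $(s,t)$. At $\rho=\gamma=s=t=0$ both equations hold, and the Jacobian is triangular. Its diagonal entries are nonzero by Assumption 1 and Lemma 5.2(3). So a solution near zero exists for all small $\rho$ and $\gamma$.

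For classifiers following $f^-$, labels other than $j,k$ are suboptimal on the atoms. The utility is concave in the fraction labelled $k$, and by the first equation it is stationary at one half. Hence the $h_\sigma$ are best among these classifiers, and $h^+$ is Bayes for every small $\gamma>0$.

Fix $\rho$ and take $\gamma=c'\sqrt{V/n}$ with $c'$ small. Condition (15) holds when $V\le cn$ and $V$ exceeds a constant. For bounded $V$, the lower bound $cn^{-1/2}$ suffices. ∎

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
- Chzhen, E. (2019). Optimal rates for F-score binary classification. arXiv:1905.04039.
- Della Vecchia, A. (2026). Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.
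- Koyejo, O., Natarajan, N., Ravikumar, P. and Dhillon, I. S. (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.
- Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory* 44.
- Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics* 27.
- Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.
- Mendelson, S. (2008). Lower bounds for the empirical minimization algorithm. *IEEE Transactions on Information Theory* 54.
- Narasimhan, H., Vaish, R. and Agarwal, S. (2014). On the statistical consistency of plug-in classifiers for non-decomposable performance measures. *NeurIPS*.
- Narasimhan, H., Ramaswamy, H. G., Tavker, S. K., Khurana, D., Netrapalli, P. and Agarwal, S. (2024). Consistent multiclass algorithms for complex metrics and constraints. *JMLR*. arXiv:2210.09695.
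- Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika* 10.
- Singh, S. and Khim, J. (2022). Optimal binary classification beyond accuracy. *NeurIPS*. arXiv:2107.01777.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, X., Li, R., Yan, B. and Koyejo, O. (2019). Consistent classification with generalized metrics. arXiv:1908.09057.
- Yan, B., Koyejo, O., Zhong, K. and Ravikumar, P. (2018). Binary classification with Karmic, threshold-quasi-concave metrics. *ICML*. arXiv:1806.00640.
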